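# Composite Columns in Set Partitioning: A Sharp Logarithmic Bound for the Second Balas–Padberg Algorithm with Dantzig's Rule

Claude

*Autonomous unpublished manuscript*

The second set-partitioning algorithm of Balas and Padberg escapes from a degenerate tableau by replacing its nonbasic columns with composite columns, one for each better adjacent integer vertex. They proved it finite. We ask how often the replacement can occur. For a problem with $m$ equations and Dantzig's pivot rule, the worst case is exactly $\lfloor\log_2 m\rfloor$ times, and fewer than $m$ pivots follow the first replacement. The bounds do not depend on the costs or the number of columns, though one replacement may create exponentially many columns. If the better adjacent vertices are always generated from the original columns and the best is chosen, the number of steps can be exponential in $m$, on problems with exponentially many columns. We also give a version of the logarithmic bound for general integer programs.

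---

LET $A$ BE a 0-1 matrix with $m$ rows, rank $m$, and $n$ nonzero columns, and let $e$ be a vector of ones. We study the set-partitioning problem

$$(P):\quad \min\{cx \mid Ax=e,\ x\in\{0,1\}^n\}.$$

A *solution* will always mean a feasible integer point. We write $X_I$ for the convex hull of the solutions, and $z^*\le m$ for the largest number of columns used by a solution. Solutions adjacent on $X_I$ are called *neighbors*.

Balas and Padberg [1, 2] showed that the solutions of $(P)$ are joined by short sequences of pivots. They also showed that $X_I$ has diameter at most $\lfloor z^*/2\rfloor$ when the columns are distinct, and that the cone of improving edges at a nonoptimal vertex contains an optimal vertex. Their Algorithm II rests on this last fact. Whenever the simplex method stalls, it generates a composite column for each better neighbor and discards all other nonbasic columns. At the next stall it forms composites of composites, and so on. Column generation is the expensive step, so it is natural to ask how deep this nesting can go. Reference 2 proves only that it ends.

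We know of no later bound. The integral simplex method of Zaghrouti, Soumis, and El Hallaoui [12] finds improving combinations of the original columns. The integral basis method of Haus, Köppe, and Weismantel [8] does substitute composite columns, and is proved finite. The quantitative results closest to our question concern moves in a fixed formulation. On 0-1 polytopes, the greatest-improvement, steepest-edge, and certain shadow rules take a number of steps polynomial in the number of variables [3, 4, 6]. Sanità [11] has recently shown that $O(d^3)$ simplex pivots suffice when the feasible set of the linear program is itself a 0-1 polytope in $R^d$. For general integer programs, best steps along Graver elements reach an optimum after $O(n\log\Delta)$ augmentations, where $\Delta$ is the initial gap in an integer objective [9]. A method that advances along one edge of $X_I$ per call cannot have a sublinear bound in $m$, since the diameter can be $\lfloor m/2\rfloor$ [2].

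We show that, under Dantzig's rule, each reformulation made by Algorithm II halves the Balas–Padberg diameter bound. There are therefore at most $\lfloor\log_2 z^*\rfloor$ reformulations (Theorem 3), and this is attained for every $m$ (Theorem 4). The speed comes from keeping the composite columns. The same generation procedure and the same selection rule, applied each time to the original columns, can take $2^{\Omega(m)}$ steps when $n$ is exponential in $m$ (Theorem 5). All these results count calls and pivots. They do not bound the work within a call.

Section 1 translates the algorithm into an operation on weighted families of sets. Section 2 proves the logarithmic bound and its sharpness, and Section 3 gives the exponential example. Section 4 treats general integer programs, and Section 5 works out a small case.

## 1. THE TABLEAU AFTER COLUMN GENERATION

We identify a column with the set of rows it covers, and let $Q(x)$ be the set of columns used by $x$. We need the adjacency theorem of reference 2 in its basis-free form (see also [5, 10]).

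**Adjacency criterion.** *Distinct solutions $x,y$ are neighbors if and only if the intersection graph of the columns in $Q(x)\triangle Q(y)$ is connected.*

Call a pivot *admissible* if its column has negative reduced cost, the pivot entry is $+1$ in a nondegenerate row, and the resulting basic solution is feasible and integer. Algorithm II starts from any basis associated with a solution and alternates two steps.

**Primal.** Make admissible pivots until none is left. Stop if all reduced costs are nonnegative; otherwise go to CGP.

**CGP** (column-generating procedure). Let $x$ be the current solution of the current problem. For each better neighbor $y$ of $x$ in that problem, add up the nonbasic columns in $Q(y)$, together with their costs, to form one composite column. Stop if there is no such $y$. Otherwise replace all nonbasic columns by the composite columns and go to Primal.

Each new problem is again of the form $(P)$, and the final solution represents an optimum of the original problem [2]. We use only the output of CGP, not the way it is computed. A *round* is a call of CGP that returns at least one column, together with the following execution of Primal. At most one call, the last, lies outside the rounds. *Dantzig's rule* selects an admissible pivot of most negative reduced cost. Ties, including the choice of row, may be broken arbitrarily.

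A *family* $H$ is a finite indexed collection of nonempty sets with positive weights $w$. A *packing* is a collection of pairwise disjoint members, and $\nu(H)$ is the largest number of members in a packing. A *greedy packing* is built by repeatedly adding a heaviest member disjoint from those already chosen, until none remains. We identify two families if some bijection between their members preserves weights and disjointness in both directions.

The following property of greedy selection is standard.

**LEMMA 1.** *Let $S$ be an initial segment of a greedy packing, and let $T$ be a heavier packing with at most one member outside $S$. Then $T$ has such a member, and it is disjoint from all members of $S$. In particular, a packing heavier than a complete greedy packing has at least two members outside it.*

*Proof.* The weights are positive, so $T$ has a member $E\notin S$. Suppose that $E$ meets a member of $S$, and let $E'$ be the first one it meets. Then $E$ was available when $E'$ was chosen, so $w(E)\le w(E')$. Since $E'\notin T$, we get $w(T)\le w(S)$, a contradiction. ∎

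Suppose that CGP is called at $x$ and finds the better neighbors $y^1,\dots,y^p$. Let $E_j$ be the set of rows covered by the columns in $Q(x)\setminus Q(y^j)$, and give it the weight $w_j=cx-cy^j$. These sets form the *family of the round*.

**THEOREM 1.** (i) *The values of the composite variables define an affine one-to-one correspondence between the solutions of the new problem and the packings of the family of the round. A packing $S$ has cost $cx-w(S)$. An index set $S$ is a packing if and only if $x+\sum_{j\in S}(y^j-x)\ge0$.*

(ii) *Under Dantzig's rule, Primal constructs a greedy packing, using one pivot for each member.*

*Proof.* (i) Let $I$ be the basic index set. The tableau column of the $j$th composite variable $\lambda_j$ is $x_I-y^j_I$, and its reduced cost is $-w_j$. The basic variables therefore take the values

$$x_I+\sum_j\lambda_j(y^j_I-x_I).$$

In a degenerate row this is nonnegative for all $\lambda\ge0$. In the row of a column $q\in Q(x)$, nonnegativity says that the $\lambda_j$ with $q\notin Q(y^j)$ sum to at most 1. The columns in $Q(x)$ partition the rows of $A$, so for integer $\lambda\ge0$ these conditions describe exactly the packings.

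(ii) Suppose that the pivots so far have introduced an initial segment $S$ of a greedy packing, and that each of these tableau columns was unchanged until it entered. The basic composite variables are those of $S$. An admissible pivot thus leads to a heavier packing with at most one member outside $S$. By Lemma 1, it introduces a member disjoint from all of $S$.

Conversely, let $E_j$ be any such member. Its tableau column is zero in all previous pivot rows, so the column and its reduced cost are unchanged. The rows where it has $+1$ are still nondegenerate. A pivot on any of them is admissible and adds $E_j$ to $S$. Dantzig's rule chooses a heaviest such $E_j$, which completes the induction. ∎

We next describe how one round determines the next. Let $S$ be a greedy packing of $H$. For a nonempty packing $F$ with no member in $S$, let $S(F)$ consist of the members of $S$ that meet a member of $F$. Call $F$ an *exchange* if the intersection graph of $F\cup S(F)$ is connected. Its *span* is the union of all sets in $F\cup S(F)$, and its *gain* is $w(F)-w(S(F))$. The *derived family* $H'$ has one member for each exchange of positive gain, namely its span, weighted by its gain.

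**THEOREM 2.** *If a round has family $H$ and ends at the greedy packing $S$, then a call of CGP at that point produces the family $H'$. Moreover,*

$$\nu(H')\le \nu(H)/2.\tag{1}$$

*Proof.* By Theorem 1(i), the integer hull of the current problem is affinely isomorphic to the convex hull of the packings of $H$. Two packings are adjacent if and only if their symmetric difference has a connected intersection graph; this is the adjacency criterion applied after adding slack columns. Hence the better neighbors of $S$ are the packings $(S\setminus S(F))\cup F$, where $F$ is an exchange of positive gain.

Apply the last assertion of Theorem 1(i) to the new call. Two exchanges $F,F'$ give disjoint members of the new family if and only if

$$\chi_S+(\chi_F-\chi_{S(F)})+(\chi_{F'}-\chi_{S(F')})$$

is the incidence vector of a packing. This holds when their spans are disjoint. Conversely, if it holds, then $S(F)\cap S(F')=\emptyset$, $F\cap F'=\emptyset$, and $F\cup F'$ is a packing. No member of $F$ meets a member of $S(F')$, for the latter would belong to $S(F)$. The same is true with $F$ and $F'$ interchanged. So the spans are disjoint, and the new family is $H'$.

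Finally, take $k$ exchanges of positive gain with pairwise disjoint spans. Each has at least two members by Lemma 1. Their union is a packing of $H$, so $2k\le\nu(H)$. ∎

## 2. THE NUMBER OF ROUNDS

Inequality (1) plays the role that the halving of components plays in Borůvka's spanning-tree algorithm. To start the recursion we borrow the argument for Corollary 3.4 of reference 2.

**THEOREM 3.** *Under Dantzig's rule, the family $H_t$ of round $t$ satisfies*

$$\nu(H_t)\le\lfloor z^*/2^t\rfloor.\tag{2}$$

*Algorithm II therefore has at most $\lfloor\log_2z^*\rfloor\le\lfloor\log_2m\rfloor$ rounds, and these contain at most $z^*-1$ pivots in all.*

*Proof.* Let $x$ be the solution at the first call, and let $E_1,\dots,E_k$ be disjoint members of $H_1$. Each $E_j$ is partitioned by columns of $x$, and by other columns of $y^j$.

Suppose that both partitions consist of one column. Then the two columns are identical, and that of $y^j$ is cheaper. Its tableau column is a unit vector with its 1 in a nondegenerate row. This gives an admissible pivot, although Primal has ended.

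So for each $j$ one of the two partitions has at least two columns. Use that partition on $E_j$, and the columns of $x$ on the remaining rows. The result is a solution with at least $2k$ columns. This proves (2) for $t=1$, and Theorem 2 gives it for all $t$.

Round $t$ exists only if $\nu(H_t)\ge1$, and by Theorem 1(ii) it has at most $\nu(H_t)$ pivots. The remaining assertions follow, since $\sum_{t\ge1}\lfloor z^*/2^t\rfloor<z^*$. ∎

**COROLLARY 3.1.** *Under Dantzig's rule, the integer hull of the problem formed in round $t$ has diameter at most $\lfloor z^*/2^t\rfloor$.*

*Proof.* One can pass between two packings by switching the components of their symmetric difference one at a time. Choosing one member from each component gives a packing, so there are at most $\nu(H_t)$ components. ∎

*Remark.* Theorem 3 does not count pivots made before the first call. The proof uses them only to deal with identical columns. If the columns of $A$ are distinct, one may begin with CGP, and the entire run then has fewer than $m$ pivots.

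To prove sharpness, we associate a problem $(P_H)$ with any family $H$. It has a unit column of cost 0 for each point, and a column of cost $-w(E)$ for each member $E$. Its tableau at the unit basis has the form considered in Theorem 1. From that basis, the initial execution of Primal thus finds a greedy packing of $H$, and the rounds have families $H',H'',\dots$, as long as these are nonempty.

**THEOREM 4.** *For every $m$ there are a problem with $m$ rows and a starting basis for which Algorithm II with Dantzig's rule has exactly $\lfloor\log_2m\rfloor$ rounds, however ties are broken.*

*Proof.* We weight the nodes and edges of a binomial tree so that the derived family is the next smaller tree.

For $0\le u<2^k$, write $u=\sum_j u_j2^j$ in binary. For $u>0$, let $\ell=\ell(u)$ be the least index with $u_\ell=1$, and put $p(u)=u-2^\ell$. Define

$$s_k(u)=4^k(1+u_0),\qquad d_k(u)=4^{k-1-\ell}(1+u_{\ell+1})\quad(u>0).$$

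The family $G_k$ consists of the singletons $\{u\}$, of weight $s_k(u)$, and the pairs $\{u,p(u)\}$ for $u>0$, of weight $s_k(u)+s_k(p(u))-d_k(u)$. For $k\ge1$ we have $0<d_k(u)\le4^k/2$ and

$$d_k(2v+1)=s_{k-1}(v);\qquad d_k(2v)=d_{k-1}(v),\quad p(2v)=2p(v)\quad(v>0).\tag{3}$$

We claim that $G_k'=G_{k-1}$ for $k\ge1$.

Call the pairs $\{2v,2v+1\}$ *blocks*. Each block weighs more than $2\cdot4^k$, and every other member weighs at most $2\cdot4^k$. The blocks partition the points, so they form the only greedy packing.

The remaining pairs contain only even points. In an exchange $F$, each block therefore meets at most one pair of $F$. By connectedness, either $F$ has no pair and spans one block, or it has exactly one pair and spans two blocks.

The gain of $F$ is the sum of the $d_k$-values of these blocks, minus the $d_k$-value of its pair if it has one, minus the $s_k$-values of the points of the span that $F$ leaves uncovered. The first sum is at most $4^k$, and every $s_k$-value is at least $4^k$. An exchange of positive gain must therefore cover its span. By (3), this leaves the following exchanges:

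- For each $v$, the two singletons of block $v$, with gain $s_{k-1}(v)$.
- For each $v>0$, the pair $\{2v,2p(v)\}$ with the singletons $\{2v+1\}$ and $\{2p(v)+1\}$. This spans blocks $v$ and $p(v)$, and has gain $s_{k-1}(v)+s_{k-1}(p(v))-d_{k-1}(v)$.

These are the members and weights of $G_{k-1}$, as claimed.

Since $G_0$ has one member and $G_0'$ is empty, $(P_{G_k})$ takes exactly $k$ rounds. Take $k=\lfloor\log_2m\rfloor$ and add $m-2^k$ rows covered only by unit columns. ∎

*Remarks.* (i) Giving each singleton of $G_k$ an extra point of its own changes no intersections. Thus $k$ rounds are already needed for maximum-weight matching in a tree with $2^{k+1}$ nodes.

(ii) For $m=2^k\ge2$, the rounds in the example contain $m/2$ pivots. We do not determine the exact worst case between this and $m-1$.

(iii) Some condition on the pivot rule is necessary. Take the family with members $\{1\}$, of weight $m+1$, and $\{1,j\}$, of weight $j$, for $2\le j\le m$. Introduce the lightest member $\{1,2\}$ by pivoting in row 2. Row 1 becomes degenerate and blocks every improving column. CGP then produces a tableau of the same form, with the weights in the same order and one nondegenerate row fewer. Repeating this choice gives $m-1$ rounds.

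## 3. COLUMN GENERATION WITHOUT REFORMULATION

One might suspect that Theorem 3 merely reflects the power of knowing all better neighbors. To test this, consider the procedure that generates the better neighbors of $x$ on the original polytope $X_I$, moves to the best one, and repeats. One may also let it carry out a whole greedy packing of these moves before each new call, as Algorithm II does. Both versions can be exponentially slow in $m$.

**THEOREM 5.** *Let $L\ge4$ and $N=2^{L-2}$. There is a problem $(P)$ with $m=153L+162$ rows and $O(N)$ columns that has solutions $x^0,\dots,x^N$ with the following properties. For each $i<N$, the solution $x^{i+1}$ is better than $x^i$ and is its unique cheapest neighbor. Moreover, the greedy packing of the family generated at $x^i$ consists of the move to $x^{i+1}$ alone.*

We describe the problem by *cells*, each having a finite set of *values* with given costs. A *prohibition* names a set of values of one cell and a set of values of another. Every value in the first set is said to *conflict* with every value in the second.

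The matrix $A$ has a row for each cell and each prohibition. Each value gives a column covering its cell and the prohibitions that name it. Each prohibition also has a unit column of cost 0. This matrix has full row rank, and its solutions are the conflict-free choices of one value per cell.

Given solutions $x,y$, *link* two cells if the value of $x$ in one conflicts with the value of $y$ in the other. Both cells must then have changed value. The old and new values of a changed cell share a row, while a changed unit column of a prohibition is a leaf of the intersection graph. The adjacency criterion therefore reads:

$$x\ne y\text{ are neighbors if and only if the links connect all changed cells.}\tag{4}$$

The idea of the construction is as follows. Each $x^i$ has three very expensive values. To remove all three in one step, a neighbor must connect them through three chains of cells. Each chain acts as a lock that opens only with an expensive value belonging to $x^{i+1}$.

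**Construction.** For an integer $i$, let $\varepsilon(i)=\lfloor i/3\rfloor\bmod2$. Let $\beta_1(i),\dots,\beta_{L-1}(i)$ be the binary digits of $i\bmod 2^{L-1}$, and put $\beta_b(i)=0$ for other $b$. Define

$$\omega_b(i)=(\varepsilon(i),\beta_b(i)),\qquad \kappa_b(i)=(\varepsilon(i),\beta_{b+1}(i-3),\beta_{b-1}(i)).$$

Note that $\varepsilon(i-3)\ne\varepsilon(i)$, and that the digits distinguish the integers $-2,\dots,N$.

There are three *phases*, numbered modulo 3, and each has three *chains* $U,V,W$. Superscripts $+$ and $-$ denote the chains of the next and previous phases. A chain $Z$ has cells $0,\dots,L+1$. Cell 0 is its *foot* $f(Z)$, and cell $L+1$ is its *top* $t(Z)$. Table I lists the values.

**TABLE I. Values of the Cells in a Chain**

| Cells | Values | Cost |
|---|---|---|
| $0,\dots,L$ | four *letters* $(\varepsilon,\beta)\in\{0,1\}^2$ | 0 |
| $1,\dots,L+1$ | eight *keys* $(\varepsilon,\alpha,\beta)\in\{0,1\}^3$ | 1 |
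| foot | a *master* $\mu_j$ for each $j\in\{0,\dots,N\}$ congruent to the phase modulo 3 | $\gamma_j=(3L+10)4^{N-j}$ |
| top | *ready* | 0 |
| top | *off* | 2 |

Within a chain, the conflicts are these.

(a) A key $(\varepsilon,\alpha,\beta)$ in cell $b$ conflicts with the letter $(1-\varepsilon,\alpha)$ in cell $b+1$ if $b<L$, with *ready* in the top if $b=L$, and with the letter $(\varepsilon,\beta)$ in cell $b-1$ if $b>0$. In this rule, $\mu_j$ acts as the key $\kappa_0(j)$ in cell 0.

(b) The master $\mu_j$ conflicts with every key other than $\kappa_b(j)$ in cell $b$, for $1\le b\le L+1$.

Thus the letters that conflict with $\kappa_b(j)$ are $\omega_{b+1}(j-3)$ above it and $\omega_{b-1}(j)$ below it. Between chains, the conflicts are as follows, in every phase.

(c) The masters of $W^+,V^+,U^+$ conflict with the keys in $t(U),t(V),t(W)$, respectively.

(d) The keys in $t(U)$ conflict with *ready* in $t(V)$.

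(e) The master $\mu_j$ of $V$ conflicts with the keys in $t(W^+)$ whose first component is $\varepsilon(j+1)$.

(f) The masters of $U^+$ conflict with *ready* in $t(U)$ and in $t(V)$. The masters of $W^+$ conflict with *ready* in $t(W)$.

Rules (a) and (b) take $8L+5$ and $8L+8$ prohibitions per chain. Rules (c)–(f) take $3+1+2+3$ per phase. With the rows for the cells, this gives $m=9(17L+15)+27=153L+162$. There are $3(N+1)+O(L)$ columns.

Define $x^i$ as follows.

- The chains of phase $i$ have $\mu_i$ in the foot and $\kappa_b(i)$ in each cell $b\ge1$.
- The chains of phase $i-1$ have $\omega_b(i-1)$ in each cell $b\le L$, and *off* in the top.
- The chains of phase $i+1$ have $\omega_b(i-2)$ in each cell $b\le L$, and *ready* in the top.

None of (a)–(f) is violated, and $cx^i=3\gamma_i+3L+9$, which decreases with $i$.

*Proof of Theorem 5.* Fix $i<N$, and let $U,V,W$ be the chains of phase $i$. The only values of $x^i$ that occur in (c)–(f) are its three masters, its three top keys, and its three values *ready*. Reading off their conflicts gives Table II, which lists all possible links between different chains for $x^i$ and another solution $y$.

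**TABLE II. Links Between Chains**

| | Link | Present exactly when $y$ has |
|---|---|---|
| 1 | $t(U)f(W^+)$, $t(V)f(V^+)$, $t(W)f(U^+)$ | a master in the foot named |
| 2 | $t(U^+)t(V^+)$ | a key in $t(U^+)$ |
| 3 | $f(V)t(W^+)$ | a key with first component $\varepsilon(i+1)$ in $t(W^+)$ |
| 4 | $t(U^-)f(U)$, $t(V^-)f(U)$, $t(W^-)f(W)$ | *ready* in the top named |
| 5 | $t(U^-)f(W)$, $t(V^-)f(V)$, $t(W^-)f(U)$ | a key in the top named |
| 6 | $t(U)t(V)$ | *ready* in $t(V)$ |
| 7 | $f(U^-)t(U^+)$, $f(U^-)t(V^+)$, $f(W^-)t(W^+)$ | a master in the foot named |
| 8 | $f(V^-)t(W)$ | $\mu_j$ in $f(V^-)$, with $\varepsilon(j+1)=\varepsilon(i)$ |

(i) *The solution $x^{i+1}$ is a neighbor of $x^i$.* The changed cells are all cells of phases $i$ and $i+1$, and the tops of phase $i-1$. Rule (a) links every two consecutive cells in the six chains of phases $i$ and $i+1$. Lines 1–3 of Table II join these chains in the order

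$$U,\quad W^+,\quad V,\quad V^+,\quad U^+,\quad W,\tag{5}$$

and line 4 attaches the three remaining tops. Now apply (4).

In parts (ii)–(iv), let $y$ be any neighbor of $x^i$ with $cy\le cx^{i+1}$. Since $cx^{i+1}<4\gamma_{i+1}=\gamma_i$, every master $\mu_j$ in $y$ has $j>i$. In particular, $f(U),f(V),f(W)$ all change, so they are connected by links.

(ii) *Opening a chain.* Call a chain of phase $i\pm1$ *open* if $y$ has a master in its foot and the links within the chain connect its foot to its top. We claim that an open chain has phase $i+1$, and that in it $y$ has $\mu_{i+1}$ and the keys $\kappa_b(i+1)$ for $1\le b\le L$.

Let the master be $\mu_j$, and let the letters of $x^i$ in the chain be $\omega_b(h)$, where $h\in\{i-1,i-2\}$. By (b), a key of $y$ in cell $b$ must be $\kappa_b(j)$. Links within the chain arise only from (a), so every two consecutive cells are linked.

Suppose that $\varepsilon(j)=\varepsilon(h)$. Then no value of $y$ conflicts with the old letter above it. For $0\le b<L$, the link between $b$ and $b+1$ therefore requires $\omega_b(j)=\omega_b(h)$. This gives $j=h$, contrary to $j>i$.

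Hence $\varepsilon(j)\ne\varepsilon(h)$, and no key of $y$ conflicts with the old letter below it. Each link between $b$ and $b+1$ must come from a master or key of $y$ in cell $b$. For $b=L$ this requires the old top to be *ready*, so the phase is $i+1$ and $h=i-2$. For $b<L$ it requires $\omega_{b+1}(j-3)=\omega_{b+1}(h)$. Thus $j=h+3=i+1$, which proves the claim.

(iii) *The chains $U^+,V^+,W^+$ are open.* Consider a simple path of links with both ends in phase $i$. A chain of phase $i\pm1$ has outside links only at its foot and top, and at its foot only if $y$ has a master there. If the path uses a link inside such a chain, the chain must therefore be open.

By (ii), the path can visit phase $i-1$ only at a cell with two outside links. Lines 4 and 5 of Table II exclude each other at each top, so the only such cell is $f(U^-)$. It merely joins $t(U^+)$ to $t(V^+)$, as line 2 does. The connections available to the path are thus those between consecutive chains in (5), together with line 6. For each of $U^+,V^+,W^+$, its two connections in (5) are at opposite ends of the chain.

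A path from $f(W)$ to $f(V)$ must consequently traverse $U^+$ and $V^+$, so both are open. By (f), the master in $U^+$ excludes *ready* from $t(V)$, and line 6 is absent. A path from $f(U)$ to $f(V)$ must then traverse $W^+$, so this chain is open too.

(iv) *We have $y=x^{i+1}$.* By (ii) and (iii), cells $0,\dots,L$ of phase $i+1$ cost $3\gamma_{i+1}+3L$ in $y$. By (a), the tops of that phase are not *ready*, so they cost at least 3 together. By (c) and (f), the tops of phase $i$ are *off*, at a cost of 6.

These amounts already add up to $cx^{i+1}$. So the tops of phase $i+1$ carry keys, which equal $\kappa_{L+1}(i+1)$ by (b), and all remaining cells have values of cost 0. That is, the tops of phase $i-1$ are *ready*, and cells $0,\dots,L$ of phases $i$ and $i-1$ carry letters.

Cells $0,\dots,L$ of phase $i-1$ now have no links, so they are unchanged by (4). The links between chains are exactly those of lines 1–4, and links within chains join only consecutive cells. All links thus belong to the tree found in (i). Every cell of that tree has changed, so all its links must be present.

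Consider a chain of phase $i$. Its top is *off* in $y$, so the link between $L$ and $L+1$ forces the letter $\omega_L(i)$ in cell $L$. For $b<L$, the link between $b$ and $b+1$ requires $y$ to have either $\omega_b(i)$ in cell $b$ or $\omega_{b+1}(i-3)$ in cell $b+1$. Since $\omega_{b+1}(i-3)\ne\omega_{b+1}(i)$, downward induction gives $\omega_b(i)$ in every cell $b\le L$. Hence $y=x^{i+1}$.

(v) *The greedy packing has one member.* All costs are nonnegative, so every better neighbor drops a column of $x^i$ with positive cost. The move to $x^{i+1}$ drops all such columns. Its member of the family is therefore the heaviest and meets every other member. ∎

On these problems, Algorithm II with Dantzig's rule has at most $\log_2(153L+162)$ rounds. Without reformulation, at least $2^{L-2}$ calls are needed from $x^0$. Since the number of steps is only linear in $n$, this is consistent with the polynomial bounds mentioned in the introduction.

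## 4. GENERAL INTEGER PROGRAMS

The halving argument does not need a 0-1 matrix. Consider

$$(IP):\quad\min\{cx\mid Ax=b,\ x\ge0,\ x\text{ integer}\},$$

where $A$ is any integer matrix. Write $g^+$ and $g^-$ for the positive and negative parts of a vector $g$, so that $g=g^+-g^-$.

The *Graver elements* of $A$ [7] are the nonzero integer solutions of $Ag=0$ that are not sums of two such solutions lying in a common orthant. There are finitely many. Every integer solution $h$ of $Ah=0$ is a *conformal* sum of them, with repetitions allowed: the positive parts of the terms add up to $h^+$, and their negative parts to $h^-$.

At a solution $x$, list the Graver elements $g^1,\dots,g^p$ with $x+g^j\ge0$ and $w_j=-cg^j>0$, so that $w_1\ge\dots\ge w_p$. Stop if the list is empty. Otherwise a *round* replaces the problem by

$$\min\Big\{-w\lambda\ \Big|\ \sum_j\lambda_j(g^j)^-+s=x,\quad \lambda,s\ge0\text{ and integer}\Big\}.\tag{6}$$

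A solution of (6) represents the solution $x+\sum_j\lambda_jg^j$ of the preceding problem. The round ends at the greedy solution, obtained by making $\lambda_1,\lambda_2,\dots$ in turn as large as possible. The next round applies the same construction to (6).

**THEOREM 6.** *Suppose that $(IP)$ has an optimal solution $x^*$. From a nonoptimal solution $x^0$, the procedure stops, at a solution representing an optimum, after at most*

$$1+\big\lfloor\log_2\|(x^0-x^*)^+\|_1\big\rfloor\le1+\log_2\|x^0\|_1$$

*rounds. The problems $(P_{G_k})$ attain this bound.*

*Proof.* (i) Let $x$ be the current solution and $\hat x$ an optimal solution of the current problem. Write $\hat x-x$ as a conformal sum of Graver elements. For each term $h$, both $x+h$ and $\hat x-h$ are solutions, so $ch\le0$. Discard the terms with $ch=0$. The others are on the list, so an empty list means that $x$ is optimal.

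The negative parts of the retained terms add up to at most $(x-\hat x)^+\le x$. Their multiplicities thus give a solution of (6). It represents an optimum of the preceding problem, and so is optimal for (6). Every listed element has a nonzero negative part, since otherwise the problem would be unbounded.

Let $\rho_t$ be the least value of $\sum_j\lambda_j$ among the optimal solutions of the problem formed in round $t$. We have shown that $\rho_1\le\|(x^0-x^*)^+\|_1$. Also $\rho_t\ge1$ whenever round $t$ exists, because $\lambda=0$ is then not optimal.

(ii) Consider a feasible improving integer step from the greedy solution of (6). We claim that its increases in the $\lambda$-variables add up to at least 2. Otherwise it raises one $\lambda_j$ by 1 and raises no other. Since $\lambda_j$ was chosen as large as possible, the step must lower some $\lambda_l$ with $l<j$. But $w_l\ge w_j$, so the step is not improving.

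Now apply (i) to the problem of round $t$, with an optimal solution attaining $\rho_t$. By conformality and the claim, at most $\rho_t/2$ terms are retained. Hence $\rho_{t+1}\le\rho_t/2$, and the bound follows.

(iii) In a set-partitioning problem, the adjacency criterion shows that the feasible Graver steps are exactly the moves to neighbors. Problem (6) is then the packing problem of Theorem 1, apart from trivial rows. Started from the unit columns of $(P_{G_k})$, the procedure therefore produces $G_k,G_{k-1},\dots,G_0$. These are $k+1$ rounds, and $\|x^0\|_1=2^k$. ∎

## 5. NUMERICAL EXAMPLE

Table III follows Algorithm II on $(P_{G_2})$, which has four rows, numbered 0 to 3. The columns introduced by Dantzig's rule have their weights in boldface.

**TABLE III. Algorithm II on $(P_{G_2})$**

| Stage | Columns and weights | Total weight after Primal |
|---|---|---|
| Start | $\{0,1\}$: **44**; $\{2,3\}$: **40**; $\{0,2\}$: 31; $\{0\},\{2\}$: 16 each; $\{1\},\{3\}$: 32 each | 84 |
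| Round 1 | $a=\{0\}+\{1\}$: 4; $a'=\{2\}+\{3\}$: 8; $a''=\{0,2\}+\{1\}+\{3\}$: **11** | 95 |
| Round 2 | $a+a'$: **1** | 96 |

The three lines are the families $G_2,G_1,G_0$, whose largest packings have 4, 2, and 1 members. In round 1, Dantzig's rule prefers $a''$, which excludes both $a$ and $a'$. In round 2 these two return as a single column. Introducing it gives the optimal partition into the four weighted singletons, after $\log_2 4=2$ rounds.
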